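\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newenvironment{prf}{\par\noindent{\it Proof.} }{\hfill$\Box$\par\medskip}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{frontmatter}

\title{A $\Theta(n)$ Approximation Algorithm for Bounded-Weight Vector Packing in Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider $d$-dimensional vector packing when no item weight exceeds a fraction $\rho<1$ of the bin capacity. For $d=2$, Otoo, Pinar and Rotem use at most $C^*/(1-\rho)+1$ bins in linear time, where $C^*$ is the optimum. For fixed $d$, $\rho$ and $\eps>0$, we give a deterministic, in-place, $\Theta(n)$-time algorithm that uses at most $(R+\eps)C^*+1$ bins. Here $R=1+1/\lfloor1/\rho\rfloor<1/(1-\rho)$ for $d=2$ and $d=3$, $R\le1/(1-\rho)$ for $d=4$, and $R\le(d/2)^\rho/(1-\rho)$ in general. No deterministic comparison-based algorithm running in $o(n\log n)$ time has a ratio below $R$ for $d=2,3$, or for $d=4$ when $1/\rho$ is not an integer. As $d$ grows, the best ratio of such algorithms is $d^{(1+o(1))/\lceil1/\rho\rceil}$.
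\end{abstract}

\begin{keyword}
Approximation algorithms \sep Vector packing \sep Decision trees
\end{keyword}
\end{frontmatter}

\section{Introduction}

Bin packing asks for the fewest bins of unit capacity that hold a given list of $n$ numbers. In $d$-dimensional vector packing the items are vectors $a=(a_1,\ldots,a_d)$, and a set $B$ of items fits in a bin if
\[
\sum_{a\in B}a_c\le1\quad\mbox{for }c=1,\ldots,d.
\]
Christensen et al.~\cite{CKPT} survey the problem.

This paper is about how well one can pack in linear time. For unrestricted weights the answer is classical. Fernandez de la Vega and Lueker~\cite{FL} achieve the asymptotic ratio $d+\eps$, and Yao~\cite{Yao} showed that a ratio below $d$ takes $\Omega(n\log n)$ time in the decision tree model. More is possible when all weights are at most some $\rho<1$. For $d=2$, Chang, Hwang and Park~\cite{CHP} obtained the ratio $1/(1-\rho)$. Otoo, Pinar and Rotem~\cite{OPR} then gave an in-place linear-time algorithm that uses at most $C^*/(1-\rho)+1$ bins, where $C^*$ is the optimum. They derived the ratio $2/(1-\rho)$ for $d=3$, and asked whether linear time allows better bounds.

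We show that it does. Let $m=\lfloor1/\rho\rfloor$, $k=\lceil1/\rho\rceil$, and
\begin{equation}\label{eq:R}
R=\begin{cases}
1+\dfrac1m & \mbox{for } d=2,3,\\[2mm]
\dfrac{k}{k-1} & \mbox{for } d=4,\\[2mm]
\dfrac{k}{k-1}\left(\dfrac d2\right)^{1/k} & \mbox{for } d\ge5.
\end{cases}
\end{equation}
For fixed $d$, $\rho$ and $\eps>0$, our algorithm works in place in $\Theta(n)$ time and uses at most $(R+\eps)C^*+1$ bins (Theorem~\ref{thm:main}). Since $\rho>1/(m+1)$, we have $1+1/m<1/(1-\rho)$ for every $\rho$. Also $k/(k-1)\le1/(1-\rho)$. Thus the two-dimensional bound of~\cite{OPR} is beaten even in three dimensions, and is matched up to $\eps$ in four. For $\rho=1/2$, the ratios $2$ and $4$ of~\cite{OPR} for $d=2$ and $d=3$ both become $3/2+\eps$. The price is a very large constant in the running time.

We also extend Yao's lower bound to bounded weights (Theorem~\ref{thm:lower}). For deterministic comparison-based algorithms that run in $o(n\log n)$ time, the value $R$ cannot be lowered for $d=2,3$, nor for $d=4$ when $1/\rho$ is not an integer. For $d\ge5$ and $\rho<1/15$, such algorithms cannot approach $1/(1-\rho)$. Their best ratio is $d^{(1+o(1))/k}$ as $d\to\infty$, uniformly in $\rho$.

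The analysis in~\cite{OPR} bounds $C^*$ from below by the largest total weight in one dimension. That bound cannot give our result. For $\rho=1/m$, take equally many items $(\rho,\eta)$ and $(\eta,\rho)$ with $\eta>0$ tiny. A bin holds at most $2m-2$ of them, while the total weight allows almost $2m$, a gap of almost $1/(1-\rho)$. We compare with the optimal packing bin by bin instead.

For unrestricted weights and fixed $d$, polynomial time allows the asymptotic ratios $1+\ln d+\eps$~\cite{BCS} and $(d+1)/2+\eps$~\cite{BEK}. Kulik, Mnich and Shachnai~\cite{KMS} lower the former slightly, to about $2.386$ for $d=4$, and obtain $4/3+\eps$ for $d=2$. They also indicate a cost of $(h+1)/h$ for each optimal two-dimensional bin filled by $h$ large items. We claim no improvement over these slower algorithms for $d=2$. Azar, Das and Sun~\cite{ADS} obtain the expected asymptotic ratio $1+6\eps$ in $O(dn\log n)$ time, for any $d$ and $\eps<1/4$, when $\rho\le\eps^2/(24\log(d/\eps))$. An exponent like our $1/k$ appears in the online lower bound of~\cite{ACKS}.

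Our method is closest to that of Bansal, Eli\'a\v{s} and Khan~\cite{BEK}, who showed that a bin with spare room in all dimensions but one can be rounded. Removing items to create this room appears in~\cite{BEK,KMS}. We also use linear grouping~\cite{FL}, the gluing of small items~\cite{BOVZ}, and dual prices in the spirit of~\cite{BCS}. What we add is an estimate of the cost of creating the room, a linear-time in-place algorithm that attains it, and the lower bounds.

\section{Notation}

The numbers $d\ge2$, $0<\rho<1$ and $\eps>0$ are fixed, and constants in $O(\cdot)$ may depend on them. Note that $k\ge2$ and $(k-1)\rho<1$. The problem is:

\medskip
{\it Given an array $A$ of $n$ vectors in $[0,\rho]^d$, partition it into as few sets as possible so that each set fits in a bin.}
\medskip

Zero vectors can join any bin, so we assume there are none. The \emph{norm} of an item is $\|a\|=\max_ca_c$. The norms of the items in one bin sum to at most $d$. The \emph{$c$-load} of a set $X$ is $\sum_{a\in X}a_c$. For a function $f$ on items we write $f(X)=\sum_{a\in X}f(a)$.

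Arithmetic operations and comparisons on real numbers take unit time. An \emph{in-place} algorithm uses $O(1)$ words besides $A$. It permutes $A$ so that the bins are consecutive, and reports their boundaries. An algorithm is \emph{comparison-based} if, for each $n$, it is a binary decision tree whose nodes test the input and whose leaves are partitions of the $n$ input positions. The tests may be arbitrary. The algorithm of~\cite{OPR} and ours are of this kind. An algorithm has \emph{asymptotic ratio} $\alpha$ if it uses at most $\alpha C^*+o(C^*)$ bins.

Choose $\lambda\le1/2$, with $1/\lambda$ an integer, so small that $\lambda'=(2d^2+1)\lambda$ satisfies
\begin{equation}\label{eq:lambda}
\frac{R(1+\lambda')+2d^2\lambda}{1-\lambda}\le R+\frac\eps2 .
\end{equation}
Put
\[
\delta=\frac{\lambda\,(1-(k-1)\rho)}3,\qquad G=\lceil2d/\delta\rceil,\qquad T=(G/\lambda)^d,
\]
and let $\beta$ be the largest power of $1/2$ with $T\beta\le\lambda$. A set is \emph{safe} if it fits in a bin and its $c$-load exceeds $1-\delta$ for at most one $c$.

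An item is \emph{small} if $\|a\|\le\lambda\beta$, and \emph{large} otherwise. The \emph{mass} $w(a)$ of a small item is $\|a\|$. The mass of a large item is the least power of two that is at least $\|a\|$. A set that fits in a bin has mass at most $2d$, so $w(A)\le2dC^*$. The \emph{profile} of $a$ is $r(a)=a/w(a)\in[0,1]^d$.

Divide $[0,1]^d$ into $G^d$ cubes of side $1/G$. Two items are in the same \emph{class} if their profiles lie in the same cube, and they are either both small or both large with equal mass. There are $O(1)$ classes.

\section{The Algorithm}

Algorithm~\ref{alg} rounds the items to $O(1)$ types and packs the types with a linear program of constant size.

For each class and dimension $c$ we define \emph{thresholds} $\tau_1\le\cdots\le\tau_{1/\lambda}$. Here $\tau_i$ is the least number such that the members with $r_c(a)\le\tau_i$ carry at least a fraction $i\lambda$ of the mass of the class. With $\tau_0=-1$, the members with $\tau_{i-1}<r_c(a)<\tau_i$ carry at most a fraction $\lambda$. Each $r_c(a)$ is rounded to the least threshold that is at least $r_c(a)$. The \emph{type} $t(a)$ consists of the class of $a$ and its rounded profile. We consider only types that occur. There are $O(1)$ of them, and at most $T$ consist of small items.

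Let $A_t$ be the set of items of type $t$, and let $u_t$ be their rounded profile. Let $\omega_t$ be their common mass if they are large, and $\beta$ if they are small. A \emph{slot} of type $t$ is the vector $\omega_tu_t$. It has room for any items of $A_t$ whose total mass is at most $\omega_t$. We fill a slot by adding items until none is left or the next one would exceed this mass. Hence $n_t$ slots hold all of $A_t$, where $n_t=|A_t|$ for a large type and $n_t=\lceil w(A_t)/((1-\lambda)\beta)\rceil$ for a small type.

A \emph{pattern} is a vector $P=(P_t)$ of nonnegative integers such that $\sum_tP_t\omega_tu_t$ is at most $1$ in every dimension. Each slot has norm at least $\lambda\beta$, so there are $O(1)$ patterns. Let $K$ be a bound, depending only on $d,\rho,\eps$, on the number of types plus the number of patterns. The linear program is
\begin{equation}\label{eq:lp}
\min\Big\{\sum_Px_P:\ \sum_PP_tx_P\ge n_t\mbox{ for all }t,\ x\ge0\Big\}.
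\end{equation}
Inputs with a small optimum go to a separate procedure, Pack\_Few, which is described in Lemma~\ref{lem:few}. This keeps the additive term at $1$.

\begin{algorithm}[ht]
\For{$q\leftarrow1$ \KwTo $\lceil2K/\eps\rceil$}{
\If{{\rm Pack\_Few}$(q)$ succeeds}{\Return its packing\;}}
compute the thresholds of every class in every dimension\;
group $A$ by type and compute the numbers $n_t$\;
list the patterns and find an optimal solution $x$ of (\ref{eq:lp})\;
\ForEach{pattern $P$}{open $\lceil x_P\rceil$ bins with the slots of $P$, and fill the slots\;}
\caption{Algorithm Pack\_Vectors}\label{alg}
\end{algorithm}

\begin{lemma}\label{lem:few}
For every fixed $q$ there is an $O(n)$-time procedure {\rm Pack\_Few}$(q)$ that either fails or packs $A$ into at most $q+1$ bins. It does not fail if $C^*\le q$.
\end{lemma}

\begin{prf}
Put $H=4dq$, $\eta=1/(4d^2q)$ and $J=(H/\eta+2)^{dq}$. Call an item \emph{big} if its norm exceeds $1/(4qJ)$. The procedure fails if the norms sum to more than $dq$. Otherwise there are $O(1)$ big items, and it tries every feasible placement of them in $q$ bins.

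Let $b_{jc}$ be the room that a placement leaves in dimension $c$ of bin $j$. Every other item $a$ gets a \emph{signature} $\sigma$. The entry $\sigma_{jc}$ is $a_c/(\|a\|b_{jc})$ rounded up to a multiple of $\eta$, or $\infty$ if this quotient exceeds $H$. We read $0/0$ as $0$, and a positive number divided by $0$ as $\infty$. There are at most $J$ signatures.

We maximize $\sum\xi_{\sigma j}$ over $\xi\ge0$ subject to three conditions:
\begin{itemize}
\item $\xi_{\sigma j}=0$ if $\sigma_{jc}=\infty$ for some $c$, and these variables are omitted;
\item $\sum_j\xi_{\sigma j}$ is at most the total norm of the items of signature $\sigma$;
\item $\sum_\sigma\sigma_{jc}\xi_{\sigma j}\le1$ for all $j,c$.
\end{itemize}
This linear program has constant size. We accept the placement if its value is within $1/2$ of the total norm of the items that are not big. The procedure fails if no placement is accepted.

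For an accepted placement and each pair $(\sigma,j)$, we add items of signature $\sigma$ to bin $j$ until none is left or the next would take their total norm above $\xi_{\sigma j}$. They fit, because $a_c\le\|a\|\sigma_{jc}b_{jc}$. The unpacked items have total norm at most $1/2+qJ/(4qJ)<1$, so they fit in one more bin.

Now suppose that a packing into $q$ bins exists, and take its placement of the big items. Discard each other item that has an entry $\infty$ for its own bin. The items of bin $j$ with $\sigma_{jc}=\infty$ satisfy $a_c>H\|a\|b_{jc}$ and have $c$-load at most $b_{jc}$. Their total norm is therefore at most $1/H$, and we discard at most $dq/H=1/4$ in all. The norms of the remaining items give a $\xi$ that satisfies the conditions with $1+\eta d$ in place of $1$. Dividing it by $1+\eta d$ loses at most $\eta d\cdot dq=1/4$. So this placement is accepted.
\end{prf}

To bound the value of (\ref{eq:lp}), fix an optimal dual solution $y\ge0$. The value is $\sum_tn_ty_t$, and $\sum_tP_ty_t\le1$ for every pattern $P$. Put $p_t=y_t/\omega_t$. Since $1/\omega_t$ slots of type $t$ form a pattern, $p_t\le1$. For an item $a$, let
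\[
p^c(a)=\max\{p_t:\ t\mbox{ is a type in the class of }a\mbox{ and }u_{t,c}\le r_c(a)\},
\]
where the maximum of the empty set is $0$. The \emph{price} of $a$ is
\[
z(a)=w(a)\min\{p_{t(a)},\,p^1(a),\ldots,p^d(a)\}.
\]
Note that $0\le z(a)\le w(a)$. The next two lemmas show that prices account for almost all of the dual value, and that safe sets are cheap.

\begin{lemma}\label{lem:loss}
$\sum_{a\in A}w(a)p_{t(a)}\le z(A)+2d^2\lambda C^*$.
\end{lemma}

\begin{prf}
Let $e_c(a)=\max\{0,\,p_{t(a)}-p^c(a)\}$. Then
\[
w(a)p_{t(a)}-z(a)\le\sum_cw(a)e_c(a).
\]
Fix a dimension $c$ and a class of mass $M$. Let $\pi_i$ be the largest $p_t$ over its types with $u_{t,c}\le\tau_i$, and let $\pi_0=0$. If $r_c(a)$ is a threshold, then $e_c(a)=0$. If $\tau_{i-1}<r_c(a)<\tau_i$, then $p_{t(a)}\le\pi_i$ and $p^c(a)\ge\pi_{i-1}$. Hence the sum of $w(a)e_c(a)$ over the class is at most $\sum_i\lambda M(\pi_i-\pi_{i-1})\le\lambda M$. Summing over classes and dimensions gives $d\lambda w(A)\le2d^2\lambda C^*$.
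\end{prf}

\begin{lemma}\label{lem:safe}
A safe set has price at most $1+\lambda$, and a single item has price at most $1/m$.
\end{lemma}

\begin{prf}
Let $X$ be safe, and choose $c$ so that its load is at most $1-\delta$ in every other dimension. We may drop the items of price $0$. For each remaining $a$, let $t_a$ be a type that attains $p^c(a)$, and consider the vector $\sum_{a\in X}w(a)u_{t_a}$. In dimension $c$ it is at most the $c$-load of $X$, which is at most $1$. Thresholds are coordinates of profiles in the class, so $u_{t_a}$ and $r(a)$ differ by at most $1/G$ in each dimension. In the dimensions other than $c$, the vector is therefore at most $1-\delta+2d/G\le1$.

Put $f_t=\sum_{a:\,t_a=t}w(a)/\omega_t$. We have shown that $(\lfloor f_t\rfloor)_t$ is a pattern. For large types $f_t$ is an integer, and for small types $y_t\le\beta$. Thus
\[
z(X)\le\sum_tf_ty_t\le1+T\beta\le1+\lambda.
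\]

A small item has $z(a)\le\|a\|\le\rho\le1/m$. If $a$ is large, every coordinate of its slot is a weight of some item in its class, and so is at most $1/m$. Then $m$ such slots form a pattern, and $z(a)\le y_{t(a)}\le1/m$.
\end{prf}

An optimal bin need not be safe. To make it safe, we remove a little load in all dimensions but one. The following lemma bounds the price of doing so. Its first part says that the same bound holds for four dimensions as for two.

\begin{lemma}\label{lem:hit}
Let $B$ be a finite set with nonnegative prices $z$ of total $Z$. Let $E_1,\ldots,E_j$ be subsets of $B$, each with at least $k$ elements. In each case below there is a set $X\subseteq B$ that contains $E_i$ for at most one index $i$ and has the stated price.
\begin{enumerate}
\item[(a)] If $j\le4$, then $z(X)\ge(1-1/k)Z$.
\item[(b)] If $j\ge2$, then $z(X)\ge(1-1/k)(2/j)^{1/k}Z$.
\item[(c)] If $j\le3$, then $z(X)\ge\min\{Z-\max_vz(v),\ (1-\frac2{3k})Z\}$.
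\end{enumerate}
\end{lemma}

\begin{prf}
The \emph{degree} of an element is the number of indices $i$ for which it lies in $E_i$.

(a) We may assume $j=4$, by adding sets of new elements of price $0$. We claim that there are $k$ disjoint sets, each meeting at least three of the $E_i$. Deleting the cheapest of them then gives $X$.

Shrink each $E_i$ to exactly $k$ elements. It suffices to find one set $D$ that meets at least three of the $E_i$ and has at most one element in each. Indeed, removing $D$ leaves at least $k-1$ elements in each $E_i$, and the claim follows by induction on $k$, starting from the trivial case $k=0$.

If an element has degree at least $3$, it forms $D$ by itself. If all degrees are at most $1$, take one element from each $E_i$. Otherwise all degrees are at most $2$, and some $v$ lies in, say, $E_1$ and $E_2$. Suppose that $E_3\cup E_4\subseteq E_1\cup E_2$. By the degree bound, $E_3$ and $E_4$ are then disjoint and avoid $v$. This gives $2k\le|(E_1\cup E_2)\setminus\{v\}|\le2k-2$, which is false. So some $v'\in E_3\cup E_4$ lies outside $E_1\cup E_2$, and we take $D=\{v,v'\}$.

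(b) We use the greedy rule for set cover~\cite{Chv} and induction on $j$. The degrees sum to at least $jk$, so some $v$ of degree $i\ge1$ has $z(v)\le iZ/(jk)$. Delete $v$. If $j-i\le1$ we are done, since $z(v)\le Z/k$. Otherwise apply induction to the $j-i$ sets that avoid $v$. By Bernoulli's inequality, $1-i/(jk)\ge(1-i/j)^{1/k}$. So the price that remains is at least
\[
\Big(1-\frac1k\Big)\Big(\frac2{j-i}\Big)^{1/k}\Big(\frac{j-i}j\Big)^{1/k}Z=\Big(1-\frac1k\Big)\Big(\frac2j\Big)^{1/k}Z.
\]

(c) If $j\le2$, or if two of the sets intersect, it suffices to delete one element. Otherwise there are three disjoint sets. The two cheapest have total price at most $2Z/3$, and we delete the cheapest element of each of these two.
\end{prf}

\begin{lemma}\label{lem:bin}
If $B$ fits in a bin, then $z(B)\le R(1+\lambda')$.
\end{lemma}

\begin{prf}
For each dimension $c$ in which $B$ has load above $1-\delta$, let $E_c=\{a\in B:a_c\ge\delta\}$. If $|E_c|\le k-1$, then the $c$-load of $B\setminus E_c$ exceeds
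\[
1-\delta-(k-1)\rho=3\delta/\lambda-\delta\ge2\delta/\lambda.
\]
In that case we greedily form $1/\lambda$ disjoint subsets of $B\setminus E_c$, each with $c$-load in $[\delta,2\delta)$. Let $D_c$ be the cheapest. Then $z(D_c)\le\lambda z(B)\le2d\lambda$.

Apply Lemma~\ref{lem:hit} to those $E_c$ that have at least $k$ elements, and let $X$ be the resulting set. Removing all the $D_c$ from $X$ leaves a safe set. Indeed, among the dimensions in which $B$ has load above $1-\delta$, all but at most one have lost load at least $\delta$. By Lemma~\ref{lem:safe},
\[
z(X)\le1+\lambda+2d^2\lambda=1+\lambda'.
\]

Parts (a) and (b) of Lemma~\ref{lem:hit} now give the result for $d\ge4$. Part (a) also gives it when $d\le3$ and $k=m+1$. In the remaining case $d\le3$ and $k=m\ge2$. Part (c) and the bound $z(a)\le1/m$ give
\[
z(B)\le\max\Big\{1+\lambda'+\frac1m,\ (1+\lambda')\frac{3m}{3m-2}\Big\}\le(1+\lambda')\Big(1+\frac1m\Big),
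\]
since $2/(3m-2)\le1/m$ for $m\ge2$.
\end{prf}

It remains to implement the algorithm without auxiliary arrays.

\begin{lemma}\label{lem:time}
Algorithm~\ref{alg} can be run in place in $\Theta(n)$ time.
\end{lemma}

\begin{prf}
The class of an item is found with $O(1)$ comparisons whenever it is needed. An array can be grouped by a key with $O(1)$ values in $O(1)$ in-place partitioning passes. A median can be found in worst-case linear time with $O(1)$ extra words~\cite{LW}. To find a threshold, we split the class at the median of $r_c$, sum the mass of the lower half, and continue in the appropriate half. This takes linear time. Once the $O(1)$ thresholds are stored, the type of an item is found in $O(1)$ time.

The patterns and the program (\ref{eq:lp}) take $O(1)$ operations and words. We have $\sum_Px_P\le\sum_tn_t\le n$. So all ceilings can be found by counting, and $O(n)$ slots are opened.

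While filling slots, we keep the packed items in a prefix of $A$ and the others in one contiguous block per type. To pack the first item of a block, we swap it with the first item of each preceding nonempty block, from right to left, and update the boundaries. The item ends up next to the prefix, and all blocks stay contiguous. This costs $O(1)$ per item.

Pack\_Few is called $O(1)$ times. It tests a placement with one scan, and forms its bins in the same way, with signatures in place of types.
\end{prf}

\begin{theorem}\label{thm:main}
Fix $d\ge2$, $0<\rho<1$ and $\eps>0$, and let $R$ be given by {\rm(\ref{eq:R})}. On $n$ items in $[0,\rho]^d$, Algorithm~\ref{alg} runs in place in $\Theta(n)$ time and uses at most $(R+\eps)C^*+1$ bins.
\end{theorem}

\begin{prf}
Time and space are covered by Lemma~\ref{lem:time}. If Pack\_Few first succeeds at $q$, then $q\le C^*$ by Lemma~\ref{lem:few}, and at most $C^*+1$ bins are used.

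Otherwise $C^*>2K/\eps$. We have $n_t\le w(A_t)/((1-\lambda)\omega_t)+1$ and $y_t\le1$ for every type, so
\[
\sum_P\lceil x_P\rceil\le\frac1{1-\lambda}\sum_{a\in A}w(a)p_{t(a)}+K.
\]
Applying Lemma~\ref{lem:bin} to each bin of an optimal packing gives $z(A)\le R(1+\lambda')C^*$. By Lemma~\ref{lem:loss} and (\ref{eq:lambda}), the number of bins is at most $(R+\eps/2)C^*+K\le(R+\eps)C^*$.
\end{prf}

\section{Lower Bounds}

The hard inputs consist of groups of items, each of which fills a bin exactly. Items from different groups fit together badly, so a good packing must identify many pairs from the same group. Yao~\cite{Yao} proved the corresponding bound for $\rho=1$. Opposite perturbations in two dimensions also underlie the hardness reductions of~\cite{Woe,Ray}.

A \emph{template} has $h$ vertices and $d$ edges $E_1,\ldots,E_d$. The edges are sets of $\kappa$ vertices, not necessarily distinct, that together cover all the vertices. Each edge has a nonempty \emph{core} $O_c\subseteq E_c$. We require either that $\kappa>1/\rho$, or that $\kappa\ge1/\rho$ and $O_c=E_c$ for all $c$.

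A multiset of vertices is \emph{allowed} if it meets each edge at most $\kappa$ times, and one of its members lies in the core of every edge that it meets exactly $\kappa$ times.

\begin{lemma}\label{lem:template}
Suppose that every allowed multiset of a template has size at most $h'$. Then every deterministic comparison-based algorithm with asymptotic ratio $\alpha<h/h'$ on items in $[0,\rho]^d$ makes $\Omega(n\log n)$ tests in the worst case, for $n$ a multiple of $h$.
\end{lemma}

\begin{prf}
Let $g_c(v)=1$ for $v\notin O_c$, and $g_c(v)=-(h-|O_c|)/|O_c|$ for $v\in O_c$. Then $\sum_vg_c(v)=0$ and $|g_c(v)|\le h$. For $i=1,\ldots,N$, group $i$ has one item $a(i,v)$ for each vertex $v$, with weights
\[
a(i,v)_c=\zeta^ig_c(v)+\begin{cases}1/\kappa&\mbox{if }v\in E_c,\\0&\mbox{otherwise.}\end{cases}
\]
Choose $\zeta>0$, independently of $N$, so small that all weights lie in $[0,\rho]$, that $(\kappa+1)(1/\kappa-h\zeta)>1$, and that $d\kappa h\zeta<1$. Each group has load exactly $1$ in every dimension. So $n=hN$ and $C^*=N$.

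A bin holds at most $\kappa$ items whose vertices lie in any one edge, and hence at most $d\kappa$ items. Call a nonempty bin \emph{mixed} if its items come from distinct groups. In a mixed bin, let $a(i,v)$ be the item with the least $i$. If the bin meets $E_c$ exactly $\kappa$ times and $v\notin O_c$, its $c$-load is at least
\[
1+\zeta^i-d\kappa h\zeta^{i+1}>1,
\]
which is impossible. So the vertices of a mixed bin form an allowed multiset, and the bin has at most $h'$ items.

In a packing with at most $\alpha N+o(N)$ bins, at least $(h-\alpha h')N-o(N)$ items therefore lie in bins that are not mixed. Hence, for large $n$, there is an integer $\ell=\Theta(n)$ with $\ell\le n/4$ such that at least $\ell$ bins contain two items of one group.

Present the items in uniformly random order, and fix a leaf of the decision tree that some order reaches. Its partition has parts of size at most $d\kappa$. So there are at most $2^{d\kappa n}$ ways to choose $\ell$ disjoint pairs of positions, each within one part. For one such choice, expose the pairs in turn. The probability that each pair holds two items of one group is at most $(h/(n-2\ell))^\ell$. The leaf is thus reached with probability at most
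\[
2^{d\kappa n}(2h/n)^\ell=2^{-\Omega(n\log n)}.
\]
So the tree has $2^{\Omega(n\log n)}$ leaves, and depth $\Omega(n\log n)$.
\end{prf}

\begin{lemma}\label{lem:large}
Fix $0<\theta<1$. For all large $d$ and every $0<\rho<1$ there is a template, and a bound $h'$ on the size of its allowed multisets, with $h/h'\ge d^{(1-\theta-o(1))/k}$. Here $o(1)$ refers to $d\to\infty$ and is uniform in $\rho$.
\end{lemma}

\begin{prf}
We will choose integers $\nu,s,t,\mu$ with $s\mu\ge k$, and $s$-subsets $S_1,\ldots,S_d$ of $\{1,\ldots,\nu\}$, with the following property.
\begin{quote}
$(*)$ For every $x\in\mathbb Z^\nu$ with $\sum_ix_i\le t$, some $S_c$ has $x(S_c)\le0$.
\end{quote}
Such sets cover all points. Otherwise, a vector that is very negative at an uncovered point and $1$ elsewhere would violate $(*)$.

Replace each point by $\mu$ vertices, and let $E_c=O_c$ consist of the vertices of the points of $S_c$. This is a template with $h=\nu\mu$ and $\kappa=s\mu$. Take an allowed multiset and delete the member named in the definition. The rest meets each edge at most $\kappa-1$ times. Let $x_i$ be $\mu$ minus the number of remaining members at point $i$. Then $x(S_c)\ge1$ for all $c$, so $\sum_ix_i\ge t+1$ by $(*)$. Hence we may take $h'=h-t$.

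To obtain $(*)$, let $x$ be an integer vector with sum at most $t$, and let $U$ index its $\nu-t$ smallest entries. Then $x(U)\le0$. Indeed, either the other $t$ entries are all at least $1$, or no entry in $U$ is positive. Write $\Lambda=\ln d$.

\emph{Case $k\le\sqrt\Lambda$.} Take $s=k$, $\mu=1$, $\nu=\lfloor d^{1/k}\rfloor$ and $t=\nu-k$. There are at most $d$ subsets of size $k$, and we list them all, with repetitions if needed. Since $U$ is among them, $(*)$ holds. As $k\ln(2k)=o(\Lambda)$,
\[
h/h'=\nu/k\ge d^{1/k}/(2k)=d^{(1-o(1))/k}.
\]

\emph{Case $k>\sqrt\Lambda$.} Take
\[
\mu=\lceil k/\Lambda^2\rceil,\quad s=\lceil k/\mu\rceil,\quad\nu=\lceil s^2d^{(1-\theta)/s}\rceil,\quad t=\nu-s^2.
\]
If $\mu=1$ then $s=k$. If $\mu\ge2$ then $\mu\le2k/\Lambda^2$, so $s\ge\Lambda^2/2$ and $s\mu=(1+o(1))k$. In both cases $\sqrt\Lambda<s\le\Lambda^2+1$, and so $\nu=d^{o(1)}$.

Fix $x$. Since $|U|=s^2$, a uniformly random $s$-subset $S$ lies in $U$ with probability at least
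\[
\Big(\frac{s^2-s+1}{\nu}\Big)^s\ge\Big(\frac{s^2-s}{\nu-1}\Big)^s\ge\Big(1-\frac1s\Big)^sd^{\theta-1}\ge\frac{d^{\theta-1}}4.
\]
Every partition of $U$ into $s$ sets of size $s$ has a part with nonpositive sum. So, given $S\subseteq U$, we have $x(S)\le0$ with probability at least $1/s$. Thus $d$ independent random sets all have positive sum with probability at most $\exp(-d^\theta/(4s))$.

This event depends only on the cell of $x$ in the arrangement of the hyperplanes $x(S)=1/2$, one for each $s$-subset $S$. An arrangement of $M$ hyperplanes in $\mathbb R^\nu$ has at most $(M+1)^\nu$ cells, so here there are at most $2^{\nu^2}$. For large $d$ we have $2^{\nu^2}\exp(-d^\theta/(4s))<1$, so some choice of sets satisfies $(*)$.

If $\mu=1$, then $h/h'=\nu/s^2\ge d^{(1-\theta)/k}$. If $\mu\ge2$, then $\Lambda/s=o(1)$, and
\[
\ln\frac h{h'}\ge\frac t{\nu\mu}\ge\frac{1-d^{-(1-\theta)/s}}\mu=(1-\theta-o(1))\frac\Lambda k .
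\]
\end{prf}

\begin{theorem}\label{thm:lower}
Let $0<\rho<1$. Suppose that a deterministic comparison-based algorithm makes $o(n\log n)$ tests and has asymptotic ratio $\alpha$ on items in $[0,\rho]^d$.
\begin{enumerate}
\item[(a)] If $d\ge2$, then $\alpha\ge1+1/m$.
\item[(b)] If $d\ge5$, then $\alpha\ge(5+15\rho)/(5+9\rho)$. This exceeds $1/(1-\rho)$ when $\rho<1/15$.
\item[(c)] As $d\to\infty$, $\alpha\ge d^{(1-o(1))/k}$, uniformly in $\rho$.
\end{enumerate}
\end{theorem}

\begin{prf}
We apply Lemma~\ref{lem:template}. Unused dimensions are given weight zero.

(a) Take $h=\kappa=m+1$ and two edges, both equal to the whole vertex set. Their cores are two different single vertices. A multiset of size $\kappa$ meets both edges $\kappa$ times, and no vertex lies in both cores. So we may take $h'=m$.

(b) Let $\kappa$ be the least multiple of $3$ above $1/\rho$. Arrange five bundles of $\kappa/3$ vertices in a cycle, so that $h=5\kappa/3$. Let $E_c$ be the union of bundles $c$, $c+1$ and $c+2$ modulo $5$, and let $O_c$ be bundle $c$. The cores are disjoint, so an allowed multiset meets at least four edges at most $\kappa-1$ times. Every vertex lies in three edges, so the size of the multiset is at most $\lfloor(5\kappa-4)/3\rfloor=h-2$. Since $\kappa\le1/\rho+3$,
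\[
\alpha\ge\frac{5\kappa}{5\kappa-6}\ge\frac{5+15\rho}{5+9\rho}.
\]
The last fraction exceeds $1/(1-\rho)$ exactly when $\rho>15\rho^2$.

(c) Use Lemma~\ref{lem:large}, in which $\theta$ is arbitrary.
\end{prf}

Part (a) matches Theorem~\ref{thm:main} for $d=2,3$, and for $d=4$ when $k=m+1$. Since $(k/(k-1))^k\le4$, we also have $R\le(2d)^{1/k}$, which matches the exponent in part (c).

\section{Conclusions}

For weights at most $\rho<1$, the infimum of the asymptotic ratios of deterministic, comparison-based, linear-time algorithms is $1+1/\lfloor1/\rho\rfloor$ in two and three dimensions. The same holds in four dimensions when $1/\rho$ is not an integer, and it fails in five when $\rho<1/15$. For large $d$ the infimum is $d^{(1+o(1))/\lceil1/\rho\rceil}$. All the upper bounds come from one in-place algorithm with additive term $1$.

For $d=4$ and $\rho=1/m$, our bounds leave the interval from $(m+1)/m$ to $m/(m-1)$ open. They do not give exact values for $d\ge5$. The lower bounds use weights with $\Theta(n)$ bits, and do not cover algorithms that hash or radix-sort short integer weights. Finally, the algorithm of~\cite{OPR} needs only two scans, whereas ours has very large constants. We do not know whether an equally simple algorithm reaches the ratio $1+1/\lfloor1/\rho\rfloor$.

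\begin{thebibliography}{99}

\bibitem{CKPT} H.~I. Christensen, A.~Khan, S.~Pokutta, P.~Tetali, Approximation and online algorithms for multidimensional bin packing: A survey, Computer Science Review 24 (2017) 63--79.

\bibitem{FL} W.~Fernandez de la Vega, G.~S. Lueker, Bin packing can be solved within $1+\eps$ in linear time, Combinatorica 1 (1981) 349--355.

\bibitem{Yao} A.~C. Yao, New algorithms for bin packing, J. ACM 27 (1980) 207--227.

\bibitem{CHP} S.~Y. Chang, H.-C. Hwang, S.~Park, A two-dimensional vector packing model for the efficient use of coil cassettes, Computers \& Operations Research 32 (2005) 2051--2058.

\bibitem{OPR} E.~Otoo, A.~Pinar, D.~Rotem, A $\Theta(n)$ approximation algorithm for 2-dimensional vector packing, arXiv:1103.0260 (2011).

\bibitem{BCS} N.~Bansal, A.~Caprara, M.~Sviridenko, A new approximation method for set covering problems, with applications to multidimensional bin packing, SIAM J. Comput. 39 (2009) 1256--1278.

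\bibitem{BEK} N.~Bansal, M.~Eli\'a\v{s}, A.~Khan, Improved approximation for vector bin packing, in: Proc. SODA, 2016, pp. 1561--1579.

\bibitem{KMS} A.~Kulik, M.~Mnich, H.~Shachnai, Improved approximations for vector bin packing via iterative randomized rounding, in: Proc. FOCS, 2023; arXiv:2205.12828.

\bibitem{ADS} Y.~Azar, R.~Das, H.~Sun, Multidimensional resource scheduling with small demands, arXiv:2609.39349 (2026).

\bibitem{ACKS} Y.~Azar, I.~R. Cohen, S.~Kamara, B.~Shepherd, Tight bounds for online vector bin packing, in: Proc. STOC, 2013.

\bibitem{BOVZ} N.~Bansal, T.~Oosterwijk, T.~Vredeveld, R.~van der Zwaan, Approximating vector scheduling: Almost matching upper and lower bounds, Algorithmica 76 (2016) 1077--1096.

\bibitem{Chv} V.~Chv\'atal, A greedy heuristic for the set-covering problem, Math. Oper. Res. 4 (1979) 233--235.

\bibitem{LW} T.~W. Lai, D.~Wood, Implicit selection, in: Proc. SWAT, LNCS 318, 1988, pp. 14--23.

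\bibitem{Woe} G.~J. Woeginger, There is no asymptotic PTAS for two-dimensional vector packing, Inform. Process. Lett. 64 (1997) 293--297.

\bibitem{Ray} A.~Ray, There is no APTAS for 2-dimensional vector bin packing: Revisited, arXiv:2104.13362 (2021).

\end{thebibliography}
\end{document}
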